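# The Price of Turning In-Context Learning into a Weight Update

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) is often explained as an implicit update of a transformer's weights. For softmax attention, the known exact updates must be recomputed for every query. We ask whether one update can replace the context for all continuations. For Pre-LN transformers on discrete text, with $L\ge2$ blocks of $H$ heads, we prove three results. (i) For almost all weights, no update of any rank or size reproduces any non-empty context, either exactly or in the limit. (ii) A larger network can do so, and a context of $N$ tokens then costs $\Theta(LHN)$ neurons as $N\to\infty$. For SiLU models without positional encoding, the cost is $(1+o(1))(L-1)HN$. (iii) For an open set of weights, a one-token context forces every update to make a total variation error of almost $1/2$. The lower bounds in (i) and (ii) follow from a bound that allows any student architecture built from algebraic operations and the usual nonlinearities.

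## 1 Motivation and main results

A pretrained transformer can pick up a task from its prompt [1]. A popular explanation is that the prompt acts as a form of fine-tuning [5, 21]. Dherin et al. [6] gave this idea an exact form. If a block $\mathbf T_{\mathbf W}$ consists of a contextual layer $\mathbf A$ followed by a multi-layer perceptron (MLP) with first weight matrix $\mathbf W$, then for a context $C$ and a query $\mathbf x$,

$$
\mathbf T_{\mathbf W}(C,\mathbf x)=\mathbf T_{\mathbf W+\Delta\mathbf W}(\mathbf x),\qquad
\Delta\mathbf W=\frac{\mathbf W\big(\mathbf A(C,\mathbf x)-\mathbf A(\mathbf x)\big)\mathbf A(\mathbf x)^T}{\|\mathbf A(\mathbf x)\|^2}. \tag{1}
$$

Innocenti and Achour [12] extended this identity to every position and block of a Pre-LayerNorm (Pre-LN) transformer, and left multi-token generation open. Goldwaser et al. [9] covered gated blocks, with a new update at each generated token.

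However, the update in Eq. 1 depends on the query, whereas fine-tuning produces one model for all queries. The central question is therefore whether a *single* update can stand in for the context. Such updates are fitted in practice [3, 18], and they exist for linearised attention with an added bias [4]. For general transformers, [6] suggest without proof that no exact one exists.

The closest results we know do not decide this. Memory lower bounds [10, 13] need a context that carries more information than the model can store, so they say nothing about a short prompt and a large model. The identifiability theorem of [16] compares two unprompted decoders. The exact cache-size bounds of [25] concern one layer of softmax readouts with continuous queries.

We consider causal Pre-LN transformers with weights $\theta$, dimension $d\ge3$, and $L\ge2$ blocks, each with $H$ heads and $h$ MLP neurons (see §A.1.1). The vocabulary $\mathcal V$ has at least two tokens, and every input begins with an extra start token. Positions are encoded by powers of a fixed orthogonal matrix $\mathbf R$, which covers rotary encodings and, for $\mathbf R=\mathbf I$, no encoding. The activation is SiLU or GELU, possibly gated, and we set

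$$c=1\ \text{ for SiLU},\qquad c=2\ \text{ for GELU}.$$

Write $p_\theta(u)$ for the next-token distribution after the text $u$, and $\mathrm{TV}$ for total variation distance. A *student* is a parametrised model that sees only the non-empty continuation $u$. It *absorbs* $C$ if, for every finite set $S$ of continuations and every $\delta>0$, some choice of its parameters is within $\delta$ of $p_\theta(Cu)$ in $\mathrm{TV}$ for all $u\in S$. These parameters may be unbounded, and may depend in any way on $\theta$, $C$, $S$ and $\delta$.

To include prompt compression, we also consider *cached* transformers. These have no start token, and each head instead attends to one or more trainable key–value pairs as well as to the text. A start token is the special case of one pair per head, and a soft prompt adds one pair per head for each of its tokens.

> **Theorem 1.** For almost every $\theta$, the following hold for every context $C$ of $N\ge1$ tokens.
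>
> **(a)** No update of the weights absorbs $C$. That is, there is a finite set $S$ of continuations with
> $$\inf_{\theta'}\ \max_{u\in S}\ \mathrm{TV}\big(p_{\theta'}(u),\,p_\theta(Cu)\big)>0 .$$
>
> **(b)** Consider a cached transformer of any dimension, with the same $L$, $H$ and activation. Let it have $m$ neurons in total, and $k$ stored pairs in total in blocks $2,\dots,L$. If it absorbs $C$, then
> $$cm+k\ \ge\ cLh+(L-1)H(N+1). \tag{2}$$

The original model with its full key–value cache attains equality in Eq. 2. Hence not one cached pair beyond the first block can be dropped without loss, even if all the weights and all the other pairs are retrained. For models of realistic size, continuations of at most five tokens already witness (a) (§A.1.5). An analogue of (a) holds for the real-valued tokens of [6, 12], even with one block (§A.1.6).

We next ask how large a network must be to absorb a context. Fix a student *shape*, meaning its depth, dimensions and number of heads, and let its MLP widths vary. These students have ungated MLPs with biases and the teacher's activation. If $\mathbf R\ne\mathbf I$, they also receive the entries of $\mathbf R^t$ as an additive embedding of position $t$. Let $m^*(\theta,C)$ be the least total number of neurons with which the shape absorbs $C$.

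> **Theorem 2.** **(a)** For almost every $\theta$, every shape and every context of $N\ge1$ tokens,
> $$m^*(\theta,C)\ \ge\ (L-1)HN/c-O(N^{2/3}).$$
>
> **(b)** There is a shape, depending only on the teacher's architecture, such that for every $\theta$ and $C$,
> $$m^*(\theta,C)\le LHN+O(1),\qquad\text{and}\qquad m^*(\theta,C)\le(L-1)HN+O(1)\ \text{ if }\mathbf R=\mathbf I .$$
> For each $\delta>0$, one choice of its weights is $\delta$-accurate on all continuations of all lengths.
>
> The implied constants depend only on the architecture and the shape.

For SiLU and $\mathbf R=\mathbf I$, the bounds agree to leading order: a context costs one neuron per token for each head beyond the first block. The student in (b) is fixed throughout generation, so it samples $T$ tokens to within $T\delta$ in total variation.

Theorem 1 does not say how large the unavoidable error is. Our last result shows that it can be a constant.

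> **Theorem 3.** Suppose that $d\ge13$, $|\mathcal V|\ge10$ and the head dimension is at least 2. For every $\delta>0$ there are a token $a$, a finite set $S$ of continuations and a non-empty open set of weights $\theta$ for which
> $$\inf_{\theta'}\ \max_{u\in S}\ \mathrm{TV}\big(p_{\theta'}(u),\,p_\theta(au)\big)\ \ge\ \tfrac12-\delta .$$

The difficulty in Theorem 1 is that text offers no input to differentiate, and a context drawn from the vocabulary adds no parameters to count. We differentiate with respect to the *teacher's weights* instead. These derivatives contain one algebraically independent function for each attention exponential beyond the first block. A student's stored parameters account for only a small number of such functions, which becomes negligible over many continuations. It must therefore evaluate the rest at run time.

Counting transcendence degree to handle free preprocessing goes back to Motzkin and Belaga (see [2, Ch. 5]). Saha et al. [22] use derivatives to expose individual heads, and Nikolaou et al. [20] use analyticity to pass from one choice of weights to almost all. Theorem 2(b) builds on the view of attention over fixed keys as a feedforward layer [11, 24].

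In summary, the query dependence in Eq. 1 cannot be removed for a generic transformer unless the network grows in proportion to the context. Our results have three main limitations. First, they assume exact real arithmetic. Second, Theorems 1 and 2(a) concern arbitrarily high accuracy. At a fixed tolerance, attention with bounded queries can be compressed to a size independent of $N$ [17], and the size of the error for typical weights remains open. Third, the student in Theorem 2(b) has greater depth and dimension than the teacher, although neither depends on $N$.

## References

[1] T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.

[2] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[3] R. Charakorn, E. Cetin, S. Uesaka, and R. T. Lange. Doc-to-LoRA: Learning to instantly internalize contexts. arXiv:2602.15902, 2026.

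[4] B. K. Chen, T. Hu, H. Jin, H. K. Lee, and K. Kawaguchi. Exact conversion of in-context learning to model weights in linearized-attention transformers. *ICML*, 2024.

[5] D. Dai et al. Why can GPT learn in-context? *Findings of ACL*, 2023.

[6] B. Dherin, M. Munn, H. Mazzawi, M. Wunder, and J. Gonzalvo. Learning without training: The implicit dynamics of in-context learning. arXiv:2507.16003, 2025.

[7] G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, and A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.

[8] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[9] A. Goldwaser, M. Munn, J. Gonzalvo, and B. Dherin. Equivalence of context and parameter updates in modern transformer blocks. arXiv:2511.17864, 2025.

[10] T. Haris and K. Onak. Compression barriers for autoregressive transformers. arXiv:2502.15955, 2025.

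[11] J. He, C. Zhou, X. Ma, T. Berg-Kirkpatrick, and G. Neubig. Towards a unified view of parameter-efficient transfer learning. *ICLR*, 2022.

[12] F. Innocenti and E. M. Achour. A simple generalisation of the implicit dynamics of in-context learning. arXiv:2512.11255, 2025.

[13] S. Jelassi, D. Brandfonbrener, S. M. Kakade, and E. Malach. Repeat after me: Transformers are better than state space models at copying. *ICML*, 2024.

[14] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. Syst. Sci.*, 54:169–176, 1997.

[15] E. R. Kolchin. Algebraic groups and algebraic dependence. *Amer. J. Math.*, 90:1151–1164, 1968.

[16] P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.

[17] E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

[18] H. Mazzawi et al. Transmuting prompts into weights. arXiv:2510.08734, 2025.

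[19] W. Merrill and A. Sabharwal. The expressive power of transformers with chain of thought. *ICLR*, 2024.

[20] G. Nikolaou et al. Language models are injective and hence invertible. arXiv:2510.15511, 2025.

[21] J. von Oswald et al. Transformers learn in-context by gradient descent. *ICML*, 2023.

[22] B. Saha, Y. Xu, C. Ye, and H. Yu. On the computational hardness of transformers. arXiv:2603.11332, 2026.

[23] P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 508:189–211, 1999.

[24] S. Sukhbaatar, E. Grave, G. Lample, H. Jégou, and A. Joulin. Augmenting self-attention with persistent memory. arXiv:1907.01470, 2019.

[25] H. Usami, K. Hara, A. Tsuboi, and N. Matsuda. Exact fusion of softmax attention heads can require exponentially many atoms. arXiv:2611.02943, 2026.

# A Appendix

## A.1 Proofs and derivations

### A.1.1 Blocks and general students

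The start token $\triangleright$ occupies position 0. The residual vector $\mathbf x_t$ begins as the embedding of the token at position $t$. Layer normalisation is

$$\mathrm{LN}(\mathbf x)=\boldsymbol\gamma\odot\frac{\Pi\mathbf x}{\sqrt{\|\Pi\mathbf x\|^2/d+\epsilon}}+\boldsymbol\beta ,$$

where $\epsilon>0$ is fixed and $\Pi$ subtracts the mean (or is the identity, for RMSNorm). With $\mathbf z_t=\mathrm{LN}(\mathbf x_t)$, each block applies

$$\mathbf x_t\leftarrow\mathbf x_t+\sum_{\text{heads}}\mathbf O\sum_{s\le t}\operatorname{softmax}_s\!\big(\langle\mathbf R^t\mathbf Q\mathbf z_t,\mathbf R^s\mathbf K\mathbf z_s\rangle\big)\,\mathbf V\mathbf z_s ,$$

$$\mathbf x_t\leftarrow\mathbf x_t+\mathbf W'\sigma\big(\mathbf W\,\mathrm{LN}'(\mathbf x_t)+\mathbf b\big)+\mathbf b' .$$

Here $\sigma(x)=x/(1+e^{-x})$ or $\sigma(x)=x\Phi(x)$, where $\Phi$ is the standard normal distribution function and $\varphi=\Phi'$. In a gated MLP, each neuron is also multiplied by its own linear function of $\mathrm{LN}'(\mathbf x_t)$. The teacher's biases may be present or absent. A final LN and a linear map give the logits.

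The vector $\theta$ collects all embeddings, matrices, biases and LN factors. Fix two tokens, and let $y_\theta(u)$ be the difference of their logits after $\triangleright u$. This is an analytic function of $\theta$. If a student's next-token distributions converge to the teacher's, then so do its logit differences.

We model a general student on a finite set $S$ of texts as a *program*. This is a finite sequence of steps that starts from parameters $\omega\in\mathbb R^P$ and produces a number $G_u(\omega)$ for each $u\in S$. Each step applies one of the following to earlier values:

- any semialgebraic function, at cost 0;
- $\exp$ or $\log$, at cost 1, with $\log$ set to 0 on $(-\infty,0]$;
- $\Phi$, at cost 2.

Matrix products, normalisation, ReLU and comparisons are therefore free. A neuron costs $c$, and a softmax over $j$ keys costs $j-1$ after subtracting one logit from the others. The program may depend on $C$ and $S$, and may share work between texts. It *fits* a vector of $\mathbb R^S$ if that vector lies in the closure of $G(\mathbb R^P)$.

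Call two texts *anagrams* if they contain each token equally often. For a context $C$ of $N$ tokens, put

$$\tau(t)=cLh+(L-1)H(N+t).$$

This is the teacher's cost at the $t$-th token of the continuation, leaving out its first attention layer.

**Proposition 1.** *Let $S$ be a finite set of non-empty texts of length at most $n$, no two of which are anagrams. Suppose that a program with $P$ parameters and total cost $D$ fits $(y_\theta(Cu))_{u\in S}$ for all $\theta$ in a set of positive measure. Then*

$$D\ \ge\ \sum_{u\in S}\tau(|u|)-2P\,\tau(n). \tag{3}$$

Thus $P$ stored numbers save at most the work of $2P$ texts of length $n$. We prove this in three steps (§A.1.2–A.1.4).

### A.1.2 Derivatives of a function that a program can fit

The real field with $\exp$ and $\Phi$ is o-minimal [23], and "definable" refers to this structure. Programs and the maps $\theta\mapsto y_\theta(u)$ are definable. We use the following standard facts [8].

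1. Definable families of non-empty sets have definable selections.
2. For each $r$, finitely many definable sets and functions admit a common decomposition into $C^r$ cells on which the functions are $C^r$. A coordinate projection maps each cell diffeomorphically onto an open set. For semialgebraic data, the cells can be taken semialgebraic.
3. A definable set either has interior, or is null and nowhere dense.
4. A definable function of $\delta$ has a limit in $[-\infty,\infty]$ as $\delta\downarrow0$.
5. Definable maps and closures do not increase dimension. A semialgebraic subset of $\mathbb R^T$ of dimension less than $T$ lies in the zero set of a non-zero polynomial.

**Lemma 1.** *Let $Y:\mathbb R^q\to\mathbb R^S$ be analytic and definable. Suppose that a program with $P$ parameters and cost $D$ fits $Y(\theta)$ on a set of positive measure. Let $\Gamma$ be a finite, downward closed set of multi-indices. Then the functions $\partial^\beta Y_u$, for $\beta\in\Gamma$ and $u\in S$, have transcendence degree at most $D+P|\Gamma|$ over $\mathbb R$.*

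*Proof.* The set of fitted $\theta$ is definable, so it contains an open box $B$. By Fact 1, there is a definable $\omega(\theta,\delta)$ on $B\times(0,1)$ with

$$\|G(\omega(\theta,\delta))-Y(\theta)\|<\delta .$$

We will repeatedly *shrink* this domain to a smaller product $B\times(0,\delta_0)$. In any cell decomposition of the domain, the lowest band over an open cell of the base contains such a product. We may therefore assume that any finitely many definable functions are $C^r$ on it, and that it lies in one part of any given finite definable partition. Take $r$ larger than every order in $\Gamma$, and shrink so that $\omega$ and all values of the program are $C^r$. All derivatives below are in $\theta$.

*The derivatives converge.* Let $F(\theta,\delta)$ be definable and $C^1$, and let it tend to 0 pointwise as $\delta\downarrow0$. The limit of $\partial_iF$ exists by Fact 4. Suppose it is positive on a set of positive measure. Then, for some integer $j>1/\delta_0$, the definable set

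$$\{\theta:\ \partial_iF(\theta,\delta)>1/j\ \text{ for all }\delta<1/j\}$$

has positive measure. It therefore contains a segment in direction $i$ of some length $\ell>0$. The values of $F$ at its ends differ by at least $\ell/j$ for all small $\delta$, which is a contradiction.

Negative limits are excluded in the same way, so by Fact 3, $\partial_iF\to0$ on a smaller box. Applying this finitely many times gives a box on which

$$\partial^\beta\big[G_u(\omega(\theta,\delta))\big]\to\partial^\beta Y_u(\theta)\qquad(\beta\in\Gamma,\ u\in S). \tag{4}$$

*The derivatives lie in a set of small dimension.* For each semialgebraic step, decompose its domain into semialgebraic cells on which the step is $C^r$. Shrink so that its inputs stay in one cell. By Fact 2, the step is then a $C^r$ semialgebraic function, defined on an open set, of some of its inputs. Its partial derivatives are also semialgebraic. Shrink again so that the argument of each logarithm has constant sign.

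Now record the $P|\Gamma|$ numbers $\partial^\beta\omega_i$. Record also the value of each $\exp$ and $\log$ step, and both $\Phi(x)$ and $\varphi(x)$ for each $\Phi$ step with argument $x$. This makes $D+P|\Gamma|$ numbers. We have

$$\partial e^x=e^x\partial x,\qquad\partial\log x=\partial x/x,\qquad\partial\Phi(x)=\varphi(x)\partial x,\qquad\partial\varphi(x)=-x\varphi(x)\partial x .$$

Since $\Gamma$ is downward closed, the chain rule and induction over the steps show that every $\Gamma$-derivative of every value is a fixed semialgebraic function of the recorded numbers.

The vector of left-hand sides in Eq. 4 thus lies in a fixed semialgebraic set of dimension at most $D+P|\Gamma|$. The vector of limits lies in its closure. By Fact 5, any $D+P|\Gamma|+1$ of the functions $\partial^\beta Y_u$ satisfy a non-zero polynomial relation on a box. By analyticity, they satisfy it everywhere. ∎

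### A.1.3 Separating texts with one head

Choose orthonormal vectors $\mathbf e,\mathbf f\in\mathbb R^d$ of mean zero. Set all biases and shifts $\boldsymbol\beta$ to zero, and all factors $\boldsymbol\gamma$ to one. For each non-empty prefix $v$ of a sequence $\triangleright Cu$ with $u\in S$, let $\mathbf x_v$ be its last residual vector after the first attention layer. Put

$$\zeta_v=\mathbf f^T\mathrm{LN}(\mathbf x_v).$$

Let $\mathbb K$ be the countable field generated by the entries of $\mathbf R$.

**Lemma 2.** *The embeddings and the first attention layer can be chosen so that all $\zeta_v$ are positive and:*

*(i) $\zeta_v=\zeta_{v'}$ only if $v$ and $v'$ are anagrams;*

*(ii) if $z_1,\dots,z_r$ are the distinct values of $\zeta_v$, the products $z_iz_j$ with $i\le j$ are linearly independent over $\mathbb K$.*

*Proof.* Embed token $a$ as $\eta_a\mathbf e$ with $\eta_a>0$. Its normalisation is $\xi_a\mathbf e$, where $\xi_a=\eta_a/\sqrt{\eta_a^2/d+\epsilon}$ can be any number in $(0,\sqrt d)$. Let $\mu_v$ be the mean of $\xi_a$ over the tokens of $v$. Use one head with $\mathbf Q=0$ to add $\lambda\mu_v\mathbf f$ for some $\lambda>0$, and switch the other heads off. If $v$ ends in $a$, then

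$$\zeta_v=\frac{\sqrt d\,\lambda}{\sqrt{\lambda^2+b_v}},\qquad\frac1{b_v}=\frac{\mu_v^2}{\eta_a^2+d\epsilon}=\frac{\mu_v^2\,(1-\xi_a^2/d)}{d\epsilon}.$$

The last expression is a polynomial in $\xi$. Its quadratic part determines the token frequencies of $v$. These determine the token counts, because $\triangleright$ occurs exactly once. We can therefore fix $\xi$ so that $b_v\ne b_{v'}$ whenever $v,v'$ are not anagrams. This gives (i) for every $\lambda$.

Let $b_1,\dots,b_r$ be the distinct values of $b_v$. We claim that the functions $((x+b_i)(x+b_j))^{-1/2}$ of $x>0$, for $i\le j$, are linearly independent over $\mathbb R$. Continue a linear relation analytically around $-b_i$ and subtract the result. This keeps only the terms with exactly one index $i$. Repeating around $-b_j$, for $j\ne i$, isolates the term $(i,j)$, so its coefficient is zero. The remaining terms $1/(x+b_i)$ have distinct poles, which proves the claim.

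Each non-trivial $\mathbb K$-linear combination of the $z_iz_j$ is thus a non-zero analytic function of $\lambda>0$. There are countably many combinations, each with countably many zeros. Any other $\lambda$ gives (ii). ∎

### A.1.4 Independence of all neurons and heads (Proposition 1)

**Lemma 3.** *Each of the following families of functions of $w$ is algebraically independent over $\mathbb R$.*

*(a) The functions $\partial_w^j\sigma(z_iw)$ for $i\le r$ and $0\le j<c$, provided that both $(z_i)$ and $(z_i^2)$ are linearly independent over $\mathbb Q$.*

*(b) The functions $\partial_w^jo_i$ for $i\le r$ and $0\le j<t_i$, where*

$$o_i(w)=\frac{z_{i0}+\sum_{s=1}^{t_i}z_{is}e^{\nu_{is}w}}{1+\sum_{s=1}^{t_i}e^{\nu_{is}w}},$$

*provided that $z_{is}\ne z_{i0}$ for $s\ge1$ and all the $\nu_{is}$ together are linearly independent over $\mathbb Q$.*

*Proof.* If numbers $\nu_i$ are linearly independent over $\mathbb Q$, then the functions $e^{\nu_iw}$ are algebraically independent over $\mathbb R(w)$, because distinct monomials in them have distinct exponential growth rates. The same holds for the functions $e^{\nu_iw^2}$.

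(a) For SiLU, the functions $\sigma(z_iw)$ generate the same field over $\mathbb R(w)$ as the $e^{-z_iw}$, which proves the claim.

For GELU, put $g_i=\varphi(z_iw)$ and $\Phi_i=\Phi(z_iw)$. Then

$$\sigma(z_iw)=z_iw\Phi_i,\qquad\partial_w\sigma(z_iw)=z_i\Phi_i+z_i^2wg_i ,$$

so our functions generate the same field over $\mathbb R(w)$ as the $g_i$ and $\Phi_i$. The $g_i$ are algebraically independent over $\mathbb R(w)$. It remains to show that the $\Phi_i$ are algebraically independent over $\mathcal F=\mathbb R(w,g_1,\dots,g_r)$.

We use Ostrowski's theorem [15]. It states that, in an extension of differential fields of characteristic zero with no new constants, antiderivatives of elements of $\mathcal F$ are algebraically dependent over $\mathcal F$ only if some non-trivial constant linear combination of them lies in $\mathcal F$.

Suppose that $\sum_ia_i\Phi_i\in\mathcal F$. Expand this element as an iterated Laurent series in the $g_i$ over $\mathbb R(w)$, and differentiate term by term. The coefficient $q\in\mathbb R(w)$ of $g_i$ satisfies

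$$q'-z_i^2wq=a_iz_i .$$

A pole of $q$ would give the left side a pole, and a non-zero polynomial $q$ would give it positive degree. Hence $q=0$ and $a_i=0$, as required.

(b) The functions $g_{is}=e^{\nu_{is}w}$ are algebraically independent, so we may treat them as variables. On rational functions of them, $\partial_w$ acts as $\sum\nu_{is}g_{is}\,\partial/\partial g_{is}$. The linear part of $\partial_w^jo_i$ at $g=0$ is therefore

$$\sum_s\nu_{is}^j(z_{is}-z_{i0})\,g_{is}.$$

The Jacobian at $g=0$ is block diagonal, and each block is an invertible Vandermonde matrix times an invertible diagonal matrix. The image of this rational map has interior, so its components are algebraically independent. ∎

*Proof of Proposition 1.* Fix the embeddings and first attention layer as in Lemma 2. Choose the readout so that $y_\theta=\mathbf f^T\mathrm{LN}(\mathbf x)$, where $\mathbf x$ is the final residual vector. Since $\mathbf R$ is invertible, there are rational vectors $\mathbf a,\mathbf a'$ with

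$$\rho_j:=\langle\mathbf R^j\mathbf a,\mathbf a'\rangle\ne0\qquad(0\le j\le N+n).$$

A *unit* is any MLP neuron, or any head in blocks $2,\dots,L$. We give each unit two variables $(w,\alpha)$ of its own.

- A neuron has input row $w\mathbf f^T$ and output column $\alpha\mathbf f$. If it is gated, its second input row is $\mathbf f^T$.
- A head has $\mathbf Q=w\mathbf a\mathbf f^T$, $\mathbf K=\mathbf a'\mathbf f^T$, $\mathbf V=\mathbf e_1\mathbf f^T$ and $\mathbf O=\alpha\mathbf f\mathbf e_1^T$, where $\mathbf e_1$ is the first basis vector of the head.

Choose linear coordinates for $\theta$ that include all these variables. We evaluate derivatives on the affine subspace where every $\alpha$ is zero, the $w$ are free, and all other weights are as specified. On this subspace no unit writes to the residual stream, so every unit reads the numbers $\zeta_v$.

Let $v=\triangleright Cu$ with $u\in S$. For any unit, $\partial_\alpha y_\theta(Cu)$ equals the scalar output of that unit multiplied by

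$$\frac{d}{dx}\,\mathbf f^T\mathrm{LN}(\mathbf x_v+x\mathbf f)\Big|_{x=0}.$$

This factor is positive because $\epsilon>0$, and it does not depend on any $w$.

*Neurons.* The output is $\sigma(\zeta_vw)$, multiplied by $\zeta_v$ in the gated case. By Lemma 2, the numbers $\zeta_v$ for $u\in S$ are distinct and have linearly independent squares over $\mathbb Q$. They are themselves linearly independent, as one sees by multiplying a relation by $z_1$. By Lemma 3(a), the functions $\partial_w^j\partial_\alpha y_\theta(Cu)$ for $u\in S$ and $j<c$ are algebraically independent.

*Heads.* Put $t=N+|u|$, and let $v_0,\dots,v_t=v$ be the non-empty prefixes of $v$. The output has the form in Lemma 3(b), with

$$z_{us}=\zeta_{v_s},\qquad\nu_{us}=\rho_{t-s}\,\zeta_v\zeta_{v_s}-\rho_t\,\zeta_v\zeta_{v_0}.$$

By Lemma 2(i), $z_{us}\ne z_{u0}$ for $s\ge1$. Moreover, the unordered pair $\{\zeta_v,\zeta_{v_s}\}$ determines the token counts of both prefixes. The longer prefix determines $u$, since $S$ has no anagrams, and the shorter one determines $s$. By Lemma 2(ii), the products $\zeta_v\zeta_{v_s}$ over all $(u,s)$ are therefore linearly independent over $\mathbb K$.

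Each $\nu_{us}$ contains, with non-zero coefficient, a product that occurs in no other. So the $\nu_{us}$ are linearly independent over $\mathbb Q$. By Lemma 3(b), the functions $\partial_w^j\partial_\alpha y_\theta(Cu)$ for $u\in S$ and $j<N+|u|$ are algebraically independent.

*Counting.* Different units give functions of different variables $w$. The union of their families is then algebraically independent: expand a relation in the monomials of one family, fix the other variables, and use induction. A relation on the whole weight space would restrict to our subspace. We have thus found $\sum_{u\in S}\tau(|u|)$ algebraically independent derivatives.

For each unit, put $J=c$ if it is a neuron and $J=N+n$ if it is a head. Let $\Gamma$ consist of $\partial_w^j$ and $\partial_w^j\partial_\alpha$ for $0\le j<J$, over all units. This set is downward closed, contains all the derivatives used above, and has at most $2\tau(n)$ elements. Lemma 1 now gives Eq. 3. ∎

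### A.1.5 Lower bounds for every context (Theorems 1 and 2(a))

Count all real constants of a student, including $\epsilon$ and the entries of its rotation, among its $P$ parameters. Its programs then have rational coefficients. There are countably many such programs, contexts and sets $S$. Hence, outside one null set of $\theta$, every such program that fits the teacher satisfies Eq. 3. Fix $\theta$ outside this set.

Order the vocabulary, and let $S_n$ be the set of non-empty sorted texts of length at most $n$. It contains no anagrams, is closed under non-empty prefixes, and has size

$$|S_n|=\binom{n+|\mathcal V|}{n}-1\ \ge\ n^2/2 .$$

A causal student can therefore process $S_n$ by computing one new position for each text.

*Proof of Theorem 1.* Let the cached student have $k_1$ stored pairs in its first block. A logit in that block depends only on two tokens and their distance, or on one token, its position and a stored key. The first attention layer thus costs at most $n|\mathcal V|(H|\mathcal V|+k_1)$ over all of $S_n$. The rest of the student costs $cm+k+(L-1)H(|u|-1)$ for each text $u$. If it fits the teacher on $S_n$, Eq. 3 gives

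$$|S_n|\big[cLh+(L-1)H(N+1)-cm-k\big]\ \le\ 2P\tau(n)+n|\mathcal V|(H|\mathcal V|+k_1). \tag{5}$$

The right side is $O(n)$, so letting $n\to\infty$ proves (b).

An updated copy of the teacher is a cached student with $m=Lh$, $k=(L-1)H$ and $k_1=H$. The bracket in Eq. 5 is then $(L-1)HN\ge1$, so Eq. 5 fails for large $n$. This proves (a). ∎

For example, suppose that $|\mathcal V|=10^5$, $P\le10^{12}$ and $\tau(5)\le10^{10}$. In case (a), the right side of Eq. 5 is below $3\cdot10^{22}$ at $n=5$, while $|S_5|>8\cdot10^{22}$.

The conclusion also applies to trained weights, by the argument of [20]. For a fixed batch and an analytic loss, a gradient step is an analytic map. Its Jacobian determinant at $\theta=0$ is non-zero for all but finitely many step sizes, and for those step sizes it pulls null sets back to null sets. Theorem 1 therefore holds with probability one after finitely many such steps from an initialisation with a density.

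*Proof of Theorem 2(a).* Suppose that the shape absorbs $C$ with $m$ neurons. We may assume that $m\le LHN$, so $P=O(N)$. Take $n=\lceil N^{2/3}\rceil$. Including the start token, the student costs at most $(|S_n|+1)(cm+O(n))$. Eq. 3 gives

$$(|S_n|+1)\big(cm+O(n)\big)\ \ge\ |S_n|(L-1)HN-O(N^2).$$

Dividing by $|S_n|\ge N^{4/3}/2$ gives the result. ∎

### A.1.6 Extension to real-valued tokens and a single block

In [6, 12], tokens are vectors in $\mathbb R^d$. Remove the embeddings and the start token, take $\mathbf R=\mathbf I$, and allow any $L\ge1$.

**Corollary 1.** *Let $N\ge1$. There are queries $\mathbf x_1,\dots,\mathbf x_M$ such that, for almost every $\theta$ and $C\in\mathbb R^{d\times N}$,*

$$\inf_{\theta'}\ \max_{i\le M}\ \big|y_{\theta'}(\mathbf x_i)-y_\theta(C,\mathbf x_i)\big|>0 .$$

*Proof.* With the LN factors of §A.1.3, the map $\mathbf x\mapsto\zeta=\mathbf f^T\mathrm{LN}(\mathbf x)$ has non-zero gradient everywhere. We can therefore fix the queries so that, for almost every $C$, the $M+N$ values of $\zeta$ are algebraically independent over $\mathbb Q$.

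For such a $C$, these values replace Lemma 2, and the heads of the first block become units too. The proof of Proposition 1 gives $M(cLh+LHN)$ independent derivatives, with $|\Gamma|\le2(cLh+LHN)$. A student with the teacher's architecture has cost $McLh$, since attention over a single token is free. For $M>2P(cLh+LHN)$, Lemma 1 shows that it fits only a null set of $\theta$. The set of fitted pairs $(\theta,C)$ is definable, hence measurable, and Fubini's theorem completes the proof. ∎

### A.1.7 One student for all continuations (Theorem 2(b))

We first show that Pre-LN blocks can carry out a fixed list of simple steps. Each position holds real *registers*, one of which is the constant 1. Initially, the registers hold functions of the current token and the entries of $\mathbf R^t$. Below, $x$, $x'$ and the vector $\mathbf y$ are affine in the existing registers. A step fills fresh registers with one of the following:

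1. linear combinations of terms $x$, $xx'$, $\sigma(x)$ and $e^x$;
2. quotients $x/\|\mathbf y\|$ with a common denominator;
3. the output of an attention head whose queries, keys and scalar values are linear in the registers.

**Lemma 4.** *Suppose that all registers are bounded, and all denominators are bounded away from zero, uniformly over texts and positions. Then a transformer approximates the final registers arbitrarily well, uniformly over texts and positions. Its shape depends only on the numbers of steps and registers and on the head dimension. It uses one neuron for each term $e^x$, and $O(1)$ neurons for each other term, quotient or coordinate of $\mathbf y$.*

*Proof.* Store each register $x$ in two coordinates as $(x,-x)$, so that centring has no effect. Put a further pair $(M,-M)$ in every embedding. In dimension $d'$, layer normalisation then multiplies the residual vector by $(1+o(1))\sqrt{d'/2}/M$, uniformly as $M\to\infty$. After rescaling its input weights, any sublayer or the final readout can read the registers with arbitrarily small error. This implements step 3. Unused sublayers have zero output weights.

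For step 1, both activations satisfy $\sigma(x)-\sigma(-x)=x$. Uniformly on bounded sets,

$$\frac{\sigma(\eta x)+\sigma(-\eta x)}{\eta^2\sigma''(0)}\to x^2\qquad(\eta\to0),$$

and products follow by polarisation. As $T\to\infty$, also uniformly on bounded sets,

$$\frac{\sigma(x-T)}{\sigma(-T)}\to e^x\ \ \text{(SiLU)},\qquad\frac{\sigma(x/T-T)}{\sigma(-T)}\to e^x\ \ \text{(GELU)}.$$

The second limit uses $T\Phi(-T)\sim\varphi(T)$.

For step 2, one MLP writes $(M'\mathbf y,-M'\mathbf y)$ into unused coordinates, with $M'\gg M$. Normalisation now multiplies by $(1+o(1))\sqrt{d'/2}/(M'\|\mathbf y\|)$. The next MLP can therefore read $x/\|\mathbf y\|$ and copy it to a fresh register. Its output bias also writes a new pair $(M'',-M'')$ with $M''\gg M'$, which restores linear reading.

Each ideal step is uniformly continuous near its bounded set of inputs, in the maximum norm over positions and independently of the text length. For attention, this holds because a change of at most $\eta$ in every logit multiplies each attention weight by a factor in $[e^{-2\eta},e^{2\eta}]$. We can thus fix tolerances from the last step to the first, then choose the neuron parameters, and finally choose the scales $M,M',\dots$ in increasing order. ∎

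*Proof of Theorem 2(b).* The student's position $t\ge1$ simulates the teacher's position $N+t$. Let $\chi$ be a register equal to 1 at the start token and 0 elsewhere. The teacher's MLPs and residual additions are steps of type 1. Its normalisations use step 2 with $\mathbf y=(\Pi\mathbf x/\sqrt d,\sqrt\epsilon)$. It remains to simulate one head.

Let $\mathbf q_t,\mathbf k_t,\mathbf v_t$ be its query, key and value on the continuation. The continuation contributes the sums

$$Z=\sum_{s=1}^te^{\langle\mathbf R^t\mathbf q_t,\mathbf R^s\mathbf k_s\rangle},\qquad\mathbf n=\sum_{s=1}^te^{\langle\mathbf R^t\mathbf q_t,\mathbf R^s\mathbf k_s\rangle}\mathbf v_s .$$

These are unchanged by the shift of $N$ positions, because $\mathbf R$ is orthogonal. Multiply the keys and values by $1-\chi$, so that the student's start token has logit zero and value zero. Attention with values $\chi$, and with each coordinate of $(1-\chi)\mathbf v$, then returns

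$$\pi=\frac1{1+Z},\qquad\mathbf o=\frac{\mathbf n}{1+Z}.$$

Let $\bar{\mathbf k}_s,\bar{\mathbf v}_s$, for $0\le s\le N$, be the teacher's keys and values on $\triangleright C$. By causality, these are constants. Form $\mathbf R^t\mathbf q_t$ using products. One step of type 1, with $N+1$ exponential terms, then computes

$$Z_C=\sum_{s=0}^NE_s,\qquad\mathbf n_C=\sum_{s=0}^NE_s\bar{\mathbf v}_s,\qquad E_s=\exp\langle\mathbf R^t\mathbf q_t,\mathbf R^{s-N}\bar{\mathbf k}_s\rangle .$$

Only the sums are stored, so the number of registers does not depend on $N$. The teacher's head output is

$$\frac{\mathbf n+\mathbf n_C}{Z+Z_C}=\frac{\mathbf o+\pi\,\mathbf n_C}{1-\pi+\pi Z_C},$$

which takes steps of types 1 and 2.

Normalisation bounds all queries, keys and values, including those computed at the student's start token. All registers are therefore bounded independently of the text. The denominator is at least $\min(1,Z_C)$, which is bounded away from zero. Lemma 4 applies and uses $LH(N+1)+O(1)$ neurons. Uniform convergence of the logits gives uniform convergence in total variation.

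If $\mathbf R=\mathbf I$, the sums $Z_C$ and $\mathbf n_C$ of the first block depend only on the current token. Storing them in its embedding saves $H(N+1)$ neurons. ∎

### A.1.8 Constant error from one token (Theorem 3)

Call a sign pattern on a finite set of texts *realisable* if, for some weights, $y_\theta$ is non-zero on that set and has those signs. We show that a long context can make every pattern realisable, and then remove the context one token at a time.

Choose ten tokens: six *digits*, two *fillers* $A,B$, and two *labels* $+,-$. Let $U$ be the set of sorted digit strings of length $n$, so that $|U|=\binom{n+5}5$.

*Step 1: for large $n$, some pattern on $U$ is not realisable.* We use the following bound of Karpinski and Macintyre [14]; see [7] for related bounds on transformers. Let $F(x,\theta)$ be a Pfaffian function on Euclidean space, with a chain of length $r$. For fixed degrees and a fixed number of parameters, the sets $\{x:F(x,\theta)>0\}$ have VC dimension $O(r^2)$.

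Let $x$ be the one-hot encoding of a text of length $n$. List, in order of evaluation, the transformer's exponentials, reciprocals of softmax and sigmoid denominators, inverse square roots, and values of $\varphi$ and $\Phi$. This is a Pfaffian chain of length $O(n^2)$, defined for all $(x,\theta)$, and its degrees are bounded in terms of $L$. The VC dimension is therefore $O(n^4)$, which is less than $|U|$ for large $n$. Fix such an $n$ and a pattern that is not realisable.

*Step 2: this pattern is realisable on $\{Cu:u\in U\}$ for some context $C$.* The construction is a lookup on normalised vectors, similar to that of [19]. Assign the digits numbers $\psi(a)\in(0,1/n)$ that are linearly independent over $\mathbb Q$. The codes $m_u=\sum_i\psi(u_i)$ are then distinct points of $(0,1)$. Put

$$\rho=2+d\epsilon,\qquad\boldsymbol\kappa(m)=\frac{(\sqrt\rho,\,m,\,0,\dots,0)}{\sqrt{\rho+m^2}} .$$

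The $\boldsymbol\kappa(m_u)$ are distinct unit vectors.

Let $\eta>0$ be small. By compactness of the orthogonal group, infinitely many $s$ satisfy $\|\mathbf R^s-\mathbf I\|<\eta$. Among them, choose rapidly increasing positions $s_u$ for $u\in U$, and then a position $t>n+\max_us_u$.

The context has length $t-n$. At position $s_u$ it contains the label required for $u$. It contains fillers elsewhere, arranged so that the frequency of $A$ up to position $s_u$ is within $\eta$ of $m_u$. This is possible when the positions increase fast enough. Let $N_A$ be the total number of occurrences of $A$.

Take orthonormal mean-zero vectors $\mathbf e$, $\mathbf f$ and $\mathbf g_a$ for the ten tokens $a$. Embed $\triangleright$ as 0, each label as $\mathbf e+\mathbf g_a$, and each digit or filler as $\mathbf e+\Lambda\mathbf g_a$. The ten normalised embeddings are linearly independent, so a head can assign them any scalar values. Assign 1 to $A$, assign 0 to $B$ and the labels, and assign $(t+1)\psi(a)-N_A/n$ to each digit $a$.

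In the first block, let one head with uniform attention add $m\mathbf f$, where $m$ is the running mean of these values. Then $|m-m_u|<\eta$ at position $s_u$, and $m=m_u$ at the last position of $\triangleright Cu$.

In the second block, use one head with

$$\mathbf K\mathbf z=d^{-1/2}(\sqrt\rho\,\mathbf e^T\mathbf z,\ \mathbf f^T\mathbf z,\ 0,\dots,0),\qquad\mathbf Q=w\mathbf K .$$

The key at a label is $\boldsymbol\kappa(m)$, and all other keys tend to zero as $\Lambda\to\infty$. For $w>0$, the last query is a positive multiple of $\boldsymbol\kappa(m_u)$. For small $\eta$ and then large $\Lambda$, position $s_u$ therefore has the unique largest logit. As $w\to\infty$, it receives all the attention.

Let this head copy the component along $\mathbf g_+-\mathbf g_-$, and read $y_\theta$ along the same direction. Switch all other heads and all MLPs off. For large $w$, the sign of $y_\theta(Cu)$ is the required label for every $u\in U$.

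*Step 3: removing one token.* Delete the tokens of $C$ from the left, one at a time. The pattern is realisable at the start, by Step 2, and is not realisable at the end, by Step 1. There are thus a token $a$ and a finite set $S$ such that some $\theta$ realises the pattern on $\{au:u\in S\}$, while no weights realise it on $S$.

Change the readout of $\theta$ so that the two tokens defining $y_\theta$ have logits $\pm\lambda y_\theta$, and all others have logit zero. For large $\lambda$, the favoured token has probability greater than $1-\delta$ after every text $au$. Since $S$ is finite, this remains true on a neighbourhood of the new weights.

Every $\theta'$ gets some sign on $S$ wrong, or makes it zero. On that continuation, it gives the favoured token probability at most $1/2$. The total variation distance there is at least $1/2-\delta$. ∎
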